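\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\title{Exact fairness in candidate screening under multiple tests:\\
sharp limits and optimal policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tests used to screen job candidates can be noisier for some groups than for
others. Cohen, Lipton and Mansour proved that a common threshold on a common
number of tests then cannot give two groups the same error rates. We determine
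how far this impossibility extends, for any number of groups and for all
policies, adaptive or randomized, that do not see group membership. It persists
for every monotone policy. Without monotonicity, a useful policy with at most $n$
tests can equalize both error rates across $k$ noise levels if and only if
$n\ge 2k-1$. We then find the cost of exact equality. If $\eta^*$ is the supremum
of the noise levels, a single policy makes both error rates exactly $\delta$ in
every group, and gives a candidate with noise $\eta$ an expected
$\log(1/\delta)/\KL{1-\eta}{\eta^*}+O(\log\log(1/\delta))$ tests. The leading
term is optimal for all groups at once. When the noise levels are unknown, every
policy with error rates at most $\delta\le1/4$ can be turned into one with error
rates exactly $\delta$, using at most $1+6\delta$ times as many tests in
expectation.
\end{abstract}

\section{Introduction}
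\label{sec:intro}

Suppose that an employer interviews each applicant several times before deciding
whether to make an offer. Any one interview may mislead her, and she reads
applicants from some backgrounds less reliably than others. She would like a
skilled applicant's chance of an offer to be independent of his background, and
likewise an unskilled applicant's. If she knew each applicant's group and how well
her interviews work for it, she could tune a separate rule for every group. Often
she knows neither, and the law may forbid separate rules in any case.

Cohen, Lipton and Mansour \cite{CLM} studied this situation in a model where each
test reports the candidate's skill, flipped with a group-dependent probability.
Their impossibility theorem concerns threshold policies: if two groups take the
same number of tests and must pass the same number, then the noisier group has
both more false positives and more false negatives. Their remedy gives the noisier
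group its own rejection rule. One might conclude that a common rule, a common
number of tests and common error rates can never be had together. But threshold
policies are only a small part of what an employer can do.

In this paper, we consider all policies that see only the test results, and
arbitrary sets of noise levels. We first find where the impossibility ends. It
holds for every policy under which passing a test never hurts the candidate,
however adaptive the policy is. For $k$ noise levels, it also holds for every
policy that uses at most $2k-2$ tests, and it fails at $2k-1$. If the number of
tests need only have the same distribution in all groups, then it holds precisely
when the noise levels come arbitrarily close to $1/2$.

We next ask how many tests exact equality requires where it is possible. For
finitely many groups and a small target error, two tests more than the noisiest
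group needs by itself are enough. For adaptive policies, we determine the optimal
expected number of tests up to a lower-order term, for all groups simultaneously.
When nothing is known about the noise, we prove a non-asymptotic statement: any
policy that keeps its error rates at most $\delta$ can be made exactly fair at the
price of a factor $1+6\delta$. The main tool is a way to randomize the final
decision of a two-barrier policy so that its error rates no longer depend on the
noise at all.

Finally, we apply the adaptive policy to Gaussian test scores with unknown
variances.

\subsection{Related work}

Unequal signal quality as a source of discrimination goes back to Phelps
\cite{Phelps} and Aigner and Cain \cite{AC}. The multi-test model and the theorem
that we strengthen are due to \cite{CLM}. Emelianov et al.\ study fairness in
multistage selection \cite{E19} and under group-dependent variance \cite{E20}.
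Our fairness criterion is the \emph{equalized odds} of Hardt, Price and Srebro
\cite{HPS}, who enforce it by randomizing according to the group. Van Rooyen
\cite{vR} gives an example in which group-targeted noise and equalized odds leave
only rules that ignore the data.

In statistics, Dantzig \cite{Dantzig} showed that no nontrivial fixed-sample test
of a normal mean has power independent of the variance, and Stein \cite{Stein}
obtained such a test with two stages. For coins, exact output probabilities are
the subject of the \emph{Bernoulli factory} literature. Keane and O'Brien
\cite{KO} characterized the functions $f$ for which a coin of unknown bias $q$
can simulate one of bias $f(q)$. Applied to a step function, their theorem already
implies that fair policies exist if the number of tests is unrestricted, but it
gives no bound on that number. Nacu and Peres \cite{NP} obtain exponential tails
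for analytic $f$. What we add on the positive side is the optimal cost, including
its leading constant.

When error rates need only be bounded, that cost is classical. Our lower bound for
adaptive policies is Wald's \cite{Wald}, and asymptotically optimal tests of
composite hypotheses go back to Chernoff \cite{Chernoff} and Schwarz
\cite{Schwarz}. Tests with uniformly bounded error for a bias arbitrarily near the
threshold appear in \cite{Farrell,Gandy,SS}. We borrow the mixture martingale of
Robbins \cite{Robbins}, the construction of a barrier from an error-spending
sequence \cite{LD,Gandy}, and the use of conditioning on the endpoint of a path to
eliminate the unknown bias \cite{GMS}. To our knowledge, the exact equalization
in Theorem~\ref{thm:equalize} and its consequences are new.

\section{The Bernoulli Model}
\label{sec:model}

We use the model of \cite{CLM}, with any number of groups. A group is identified
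with its \emph{noise level} $\eta$, which belongs to a nonempty set
$H\subseteq(0,\frac12)$. We write $\eta^*=\sup H$. The two-group setting is
$|H|=2$, and $H=(0,\frac12)$ describes an employer who knows nothing about the
noise. In every group a fraction $p\in(0,1)$ of the candidates is skilled. A
candidate's test results $\hat y_1,\hat y_2,\ldots\in\{0,1\}$ are independent,
and each is a pass with probability $q$, where $q=1-\eta$ if he is skilled and
$q=\eta$ otherwise. We write $\PP_q$ and $\E_q$ for the corresponding probability
and expectation, and $S_n=\hat y_1+\dots+\hat y_n$.

A \emph{policy} decides at each step whether to accept, reject or test again,
using the results so far and its own random coins. It may be designed with
knowledge of $H$, but \emph{it never sees the candidate's group}. The number of
tests it uses is denoted by $\tau$, and must be almost surely finite under
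$\PP_\eta$ and $\PP_{1-\eta}$ for all $\eta\in H$. If $f(q)$ is the probability
under $\PP_q$ that it stops and accepts, its false positive and false negative
rates are
\[
\FPR^\eta=f(\eta),\qquad \FNR^\eta=1-f(1-\eta).
\]
We consider the following properties of a policy.
\begin{enumerate}
\item \textbf{Accuracy.} It is \emph{$\delta$-accurate} on $H$ if
$\FPR^\eta\le\delta$ and $\FNR^\eta\le\delta$ for all $\eta\in H$.
\item \textbf{Fairness.} It is \emph{$(\alpha,\beta)$-fair} on $H$ if
$\FPR^\eta=\alpha$ and $\FNR^\eta=\beta$ for all $\eta\in H$, and
\emph{$\delta$-fair} if $\alpha=\beta=\delta$. It is \emph{fair} if it is
$(\alpha,\beta)$-fair with $\alpha+\beta<1$. This inequality excludes policies
that do no better than ignoring the tests.
\item \textbf{Monotonicity.} It is \emph{monotone} if its probability of
accepting, given the whole sequence of results, never decreases when failures are
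changed to passes.
\end{enumerate}
Under a fair policy, skill and decision have the same joint distribution in every
group. Hiring rates, false discovery rates and false omission rates therefore
agree as well.

\noindent{\bf Notation:} Logarithms are natural, $L=\log(1/\delta)$, and
$\KL{q}{u}=q\log\frac qu+(1-q)\log\frac{1-q}{1-u}$. Asymptotic statements refer
to $\delta\to0$ with $H$ fixed. All proofs are in Appendix~\ref{sec:proofs}.

\section{Impossibility in the Multi-Group Setting}
\label{sec:impossible}

\paragraph{Monotone Policies}
Threshold policies are monotone. So are randomized threshold policies, and so is
the greedy policy of \cite{CLM} when all groups face the same barriers on the
number of passes. The conclusion of their impossibility theorem holds for this
entire class.

\begin{theorem}\label{thm:monotone}
Let $\eta_1<\eta_2$ belong to $H$, and consider a monotone policy for which $f$ is
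not constant on $\{\eta_1,\eta_2,1-\eta_2,1-\eta_1\}$. Then
$\FPR^{\eta_1}<\FPR^{\eta_2}$ and $\FNR^{\eta_1}<\FNR^{\eta_2}$. If the policy is
also deterministic, then with $\gamma=\log\eta_1/\log\eta_2>1$,
\[
\FPR^{\eta_1}\le(\FPR^{\eta_2})^{\gamma},\qquad
\FNR^{\eta_1}\le(\FNR^{\eta_2})^{\gamma}.
\]
\end{theorem}

The second part is an application of a known inequality from reliability theory.
It shows that as a deterministic monotone policy becomes more accurate, the ratio
between the groups' error rates grows without bound.

\paragraph{Arbitrary Policies}
Without monotonicity, the answer depends on what is meant by giving all groups the
same number of tests. We treat both a common cap and a common distribution.

\begin{theorem}[Sharp impossibility result]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] A policy that is fair on $H$ and never uses more than $n$ tests exists
if and only if $H$ is finite and $n\ge2|H|-1$. In that case there is one that
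gives every candidate exactly $n$ tests.
\item[(b)] A policy that is fair on $H$ and gives $\tau$ the same distribution in
all groups exists if and only if $\eta^*<\frac12$. If $\eta^*=\frac12$, the
expected number of tests of every fair policy is unbounded over the groups.
\end{enumerate}
\end{theorem}

For two groups, then, fairness is impossible with two tests and possible with
three. For example, let $H=\{0.1,0.2\}$, and accept with probability
$\frac{19}{56},0,1,\frac{37}{56}$ after $0,1,2,3$ passes, respectively. Both error
rates equal $\frac{11}{40}$ in both groups. This is a poor error rate, and we turn
now to the cost of a good one.

\section{Analysis of Fair Policies}
\label{sec:fair}

Table~\ref{tab:summary} summarizes the results for three classes of policies. In
each class, exact fairness has the same leading cost as accuracy alone.

\begin{table}[ht]
\centering
\caption{Feasibility of fairness on $H$, and the cost of a $\delta$-fair policy
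for small $\delta$.}
\label{tab:summary}
\small
\begin{tabular}{llll}
\toprule
\textbf{Number of tests} & \textbf{Feasible iff} &
\textbf{Optimal cost at noise $\eta$} & \\
\midrule
Fixed & $H$ is finite & between $n_0(\delta)$ and $n_0(\delta)+2$ &
Theorem~\ref{thm:two}\\
Drawn in advance & $\eta^*<1/2$ & $L/\KL{1/2}{\eta^*}+O(\log L)$ &
Theorem~\ref{thm:lottery}\\
Adaptive & always & $L/\KL{1-\eta}{\eta^*}+O(\log L)$ &
Theorem~\ref{thm:optimal}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Corrected Majority Policy (Equal Number of Tests)}

Let $H$ be finite. Let $n_0(\delta)$ be the least $n$ for which some policy with
at most $n$ tests is $\delta$-accurate on the noisiest group alone. No
$\delta$-fair policy can have a smaller cap.

\begin{theorem}\label{thm:two}
For every finite $H$ and all sufficiently small $\delta$, there is a policy that
is $\delta$-fair on $H$ and gives every candidate exactly $n_0(\delta)+2$ tests.
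\end{theorem}

The policy takes a majority vote and reverses it with a probability of at most
$2\delta$, which depends on the margin of the vote.

\paragraph{The Lottery Policy}
If the employer knows only an upper bound on the noise, then $H$ is an interval
and no fixed number of tests suffices. She can still treat candidates alike by
using a \emph{lottery policy}, which draws $\tau$ before seeing any result.

\begin{theorem}\label{thm:lottery}
Let $\eta^*<\frac12$. For all sufficiently small $\delta$, there are an integer
\[
n=\frac{L}{\KL{1/2}{\eta^*}}+O(\log L)
\]
and a lottery policy that is $\delta$-fair on all of $(0,\eta^*]$, with
$\E[\tau]\le n$ and $\PP[\tau=n]\ge1-2\delta$. Conversely, every lottery policy
that is $\delta$-accurate on $H$ has $\E[\tau]\ge L/\KL{1/2}{\eta^*}-O(\log L)$.
\end{theorem}

\subsection{The Barrier Policy (Adaptive Number of Tests)}

We now let the results determine when testing ends. Stopping times may be
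randomized, and take values in $\{0,1,\dots,\infty\}$. An \emph{upper barrier
time} has the form
\[
T=\min\{n\ge0: U_n\le\kappa_n(S_n)\},
\]
where the $U_n$ are independent uniform coins on $(0,1)$, and each
$\kappa_n:\mathbb Z\to[0,1]$ is nondecreasing and lies strictly between $0$ and
$1$ at no more than one point. In words, $T$ stops above a moving barrier,
continues below it, and may randomize on it. A \emph{lower barrier time} is
defined in the same way with nonincreasing $\kappa_n$. Distinct barrier times use
independent coins.

The first lemma, in the spirit of Neyman and Pearson, says that any stopping time
can be replaced by a barrier time. Both it and the next lemma have mirror images,
obtained by exchanging passes and failures.

\begin{lemma}\label{lem:rearrange}
For every stopping time $R$ and $u\in(0,1)$, there is an upper barrier time $T$
such that, for all $n$, we have $\PP_q[T>n]\le\PP_q[R>n]$ if $q\ge u$, and
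$\PP_q[T>n]\ge\PP_q[R>n]$ if $q\le u$.
\end{lemma}

The policy will stop at $\min(T_+,T_-)$, for an upper barrier time $T_+$ and a
lower barrier time $T_-$. Imagine that testing went on after the decision. A
skilled candidate would reach the upper barrier sooner or later, even if he had
met the lower one first. Given the point at which he reaches it, the distribution
of his path does not depend on his noise level. So it suffices to make his
conditional acceptance probability equal $1-\beta$ at each such point. This gives
a triangular system of equations, and the difficulty is to show that its solution
lies in $[0,1]$. For that we need a bound that holds at every point of the
barrier, however late or unlikely.

\begin{lemma}\label{lem:conditional}
Let $T_+$ and $T_-$ be upper and lower barrier times, and let $u\in(0,1)$ satisfy
$\PP_u[T_+=\infty]>0$. Whenever $\{T_+=n,S_n=s\}$ has positive probability, the
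conditional distribution of $(S_0,\dots,S_n)$ given this event is the same for all
$q\in(0,1)$, and
\[
\PP[T_-\le n\mid T_+=n,S_n=s]\le\frac{\PP_u[T_-<\infty]}{\PP_u[T_+=\infty]}.
\]
\end{lemma}

In the next theorem, $R_+$ should be thought of as the time at which the employer
becomes convinced that the candidate is skilled, and $R_-$ as the time at which
she becomes convinced of the opposite.

\begin{theorem}[Equalization without additional tests]\label{thm:equalize}
Let $r,\alpha,\beta\in(0,\frac12]$. Let $R_+$ and $R_-$ be stopping times with
\begin{equation}\label{eq:condition}
\PP_r[R_+<\infty]\le\alpha\,\PP_r[R_-=\infty],\qquad
\PP_{1-r}[R_-<\infty]\le\beta\,\PP_{1-r}[R_+=\infty],
\end{equation}
where both right-hand sides are positive. Then a single policy has both of the
following properties.
\begin{enumerate}
\item[(a)] For every $q\in[1-r,1)$ with $\PP_q[R_+<\infty]=1$, it stops almost
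surely, $f(q)=1-\beta$, and $\E_q[\tau]\le\E_q[R_+]$.
\item[(b)] For every $q\in(0,r]$ with $\PP_q[R_-<\infty]=1$, it stops almost
surely, $f(q)=\alpha$, and $\E_q[\tau]\le\E_q[R_-]$.
\end{enumerate}
\end{theorem}

A suitable choice of $R_+$ and $R_-$ gives the optimal cost for every set of noise
levels.

\begin{theorem}[Optimal number of tests per group]\label{thm:optimal}
For every $H$ and all sufficiently small $\delta$, there is a policy that is
$\delta$-fair on $H$ and satisfies, for every $\eta\in H$ and
$q\in\{\eta,1-\eta\}$,
\[
\E_q[\tau]\le\frac{L}{\KL{1-\eta}{\eta^*}}+O(\log L).
\]
The implied constant depends only on $\eta^*$ if $\eta^*<\frac12$, and only on
$\eta$ otherwise. Conversely, every policy that is $\delta$-accurate on $H$
satisfies, for the same $\eta$ and $q$,
\[
\E_q[\tau]\ge\frac{(1-2\delta)\log\frac{1-\delta}{\delta}}{\KL{1-\eta}{\eta^*}}
=\frac{L-o(1)}{\KL{1-\eta}{\eta^*}}.
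\]
\end{theorem}

In particular, a noisiest group takes no more tests, to leading order, than it
would if it were the only group. For $H=\{0.1,0.3\}$, the two groups take about
$1.26L$ and $2.95L$ tests. A fixed number of tests would have to be about
$11.47L$.

\paragraph{Unknown Noise Levels}
When the noise may be arbitrarily close to $\frac12$, we can compare with any
competing policy directly, without asymptotics.

\begin{theorem}[From accuracy to fairness]\label{thm:convert}
Let $\eta^*=\frac12$ and $\alpha,\beta\in(0,\frac14]$. Suppose that a policy uses
$\tau$ tests and has $\FPR^\eta\le\alpha$ and $\FNR^\eta\le\beta$ for all
$\eta\in H$. Then there is an $(\alpha,\beta)$-fair policy on $H$ whose number of
tests $\tau'$ satisfies, for all $\eta\in H$,
\[
\E_{1-\eta}[\tau']\le(1+6\beta)\,\E_{1-\eta}[\tau],\qquad
\E_{\eta}[\tau']\le(1+6\alpha)\,\E_{\eta}[\tau].
\]
\end{theorem}

Every bound for accurate policies thus carries over to fair ones. Write
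$\sigma=1-2\eta$. By \cite[Theorem 1]{SS}, there is a $\delta$-accurate policy on
$(0,\frac12)$ that uses $O(\sigma^{-2}(L+\log\log(4/\sigma)))$ tests in
expectation, with an absolute implied constant. Theorem~\ref{thm:convert} gives
the following.

\begin{corollary}\label{cor:universal}
For every $\delta\in(0,\frac14]$, a single policy is $\delta$-fair on all of
$(0,\frac12)$ and uses $O(\sigma^{-2}(L+\log\log(4/\sigma)))$ tests in
expectation, with an absolute implied constant.
\end{corollary}

The iterated logarithm cannot be removed, even for accuracy alone \cite{Farrell}.

\section{Gaussian Screening with Unknown Variances}
\label{sec:gaussian}

In the Gaussian model of \cite{CLM}, a candidate has a normally distributed
quality $Q$, and each test reports $Q$ plus independent centered normal noise of a
group-dependent variance $v>0$. There, posterior variances are equalized by
testing each group in proportion to $v$. Suppose instead that the employer knows
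neither the groups nor their variances, and wants to hire those with $Q>c$. She
can count a score above $c$ as a pass. Given $Q$, passes are independent with
probability $\Phi((Q-c)/\sqrt v)$, where $\Phi$ is the standard normal
distribution function. This is above $\frac12$ when $Q>c$ and below it when $Q<c$,
so Corollary~\ref{cor:universal} applies.

\begin{corollary}
For every $c$ and $\delta\in(0,\frac14]$, a single policy accepts with probability
exactly $1-\delta$ at every quality $Q>c$, and exactly $\delta$ at every $Q<c$,
whatever the variance. Groups with the same distribution of quality therefore have
the same joint distribution of quality and decision.
\end{corollary}

The expected number of tests is finite for each $Q\ne c$. Its average over $Q$ is
infinite, because the lower bound in Theorem~\ref{thm:optimal} grows like
$(Q-c)^{-2}$ near $c$; Gandy \cite{Gandy} makes the same observation for Monte
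Carlo tests.

\section{Discussion and Future Work}
\label{sec:discussion}

A regulator can ask for one decision rule and identical error rates without
forcing the employer to run many more tests than accuracy under one rule already
requires. For finitely many known noise levels, the number of tests can be
identical too. What must be given up, by Theorem~\ref{thm:monotone}, is
monotonicity: sometimes a better record has to be accepted with a lower
probability. Our policies also reach equality by raising the error rates of
well-measured groups to the common level. Whether these features are acceptable is
a question of policy that the theorems do not answer.

Two quantitative questions remain. We have not determined the second-order term in
Theorem~\ref{thm:optimal}, and we do not know whether the factors in
Theorem~\ref{thm:convert} can be replaced by $1$. It would also be interesting to
use the Gaussian scores themselves, and not only their signs.

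\begin{thebibliography}{99}
\small

\bibitem{AC} D.~J. Aigner and G.~G. Cain. Statistical theories of discrimination
in labor markets. \emph{Industrial and Labor Relations Review}, 30, 1977.

\bibitem{BPRF} A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts and P.~Fearnhead.
Exact and computationally efficient likelihood-based estimation for discretely
observed diffusion processes. \emph{J. Roy. Statist. Soc. B}, 68, 2006.

\bibitem{Chernoff} H.~Chernoff. Sequential design of experiments.
\emph{Ann. Math. Statist.}, 30, 1959.

\bibitem{CLM} L.~Cohen, Z.~C. Lipton and Y.~Mansour. Efficient candidate screening
under multiple tests and implications for fairness. arXiv:1905.11361, 2019.

\bibitem{Dantzig} G.~B. Dantzig. On the non-existence of tests of ``Student's''
hypothesis having power functions independent of $\sigma$.
\emph{Ann. Math. Statist.}, 11, 1940.

\bibitem{E19} V.~Emelianov, G.~Arvanitakis, N.~Gast, K.~Gummadi and P.~Loiseau.
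The price of local fairness in multistage selection. arXiv:1906.06613, 2019.

\bibitem{E20} V.~Emelianov, N.~Gast, K.~P. Gummadi and P.~Loiseau. On fair
selection in the presence of implicit variance. arXiv:2006.13699, 2020.

\bibitem{Farrell} R.~H. Farrell. Asymptotic behavior of expected sample size in
certain one sided tests. \emph{Ann. Math. Statist.}, 35, 1964.

\bibitem{Gandy} A.~Gandy. Sequential implementation of Monte Carlo tests with
uniformly bounded resampling risk. \emph{J. Amer. Statist. Assoc.}, 104, 2009.

\bibitem{GMS} M.~A. Girshick, F.~Mosteller and L.~J. Savage. Unbiased estimates
for certain binomial sampling problems with applications.
\emph{Ann. Math. Statist.}, 17, 1946.

\bibitem{Grimmett} G.~Grimmett. \emph{Percolation}. Second edition, Springer, 1999.

\bibitem{HPS} M.~Hardt, E.~Price and N.~Srebro. Equality of opportunity in
supervised learning. \emph{NeurIPS}, 2016.

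\bibitem{KO} M.~S. Keane and G.~L. O'Brien. A Bernoulli factory.
\emph{ACM Trans. Model. Comput. Simul.}, 4, 1994.

\bibitem{LD} K.~K.~G. Lan and D.~L. DeMets. Discrete sequential boundaries for
clinical trials. \emph{Biometrika}, 70, 1983.

\bibitem{NP} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old.
\emph{Ann. Appl. Probab.}, 15, 2005.

\bibitem{Phelps} E.~S. Phelps. The statistical theory of racism and sexism.
\emph{American Economic Review}, 62, 1972.

\bibitem{Robbins} H.~Robbins. Statistical methods related to the law of the
iterated logarithm. \emph{Ann. Math. Statist.}, 41, 1970.

\bibitem{vR} B.~van Rooyen. Beyond Blackwell: constrained data processing
inequalities. arXiv:2611.00510, 2026.

\bibitem{Schwarz} G.~Schwarz. Asymptotic shapes of Bayes sequential testing
regions. \emph{Ann. Math. Statist.}, 33, 1962.

\bibitem{SS} L.~F. Schultz Xavier da Silveira and M.~Smid. An instance-based
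algorithm for deciding the bias of a coin. arXiv:2011.05502, 2020.

\bibitem{Stein} C.~Stein. A two-sample test for a linear hypothesis whose power is
independent of the variance. \emph{Ann. Math. Statist.}, 16, 1945.

\bibitem{Wald} A.~Wald. \emph{Sequential Analysis}. Wiley, 1947.

\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs from Section \ref{sec:impossible}}

\begin{proof}[Proof of Theorem \ref{thm:monotone}]
Let $F(x)$ be the probability of acceptance given the sequence of results
$x\in\{0,1\}^{\mathbb N}$. For $0<q<q'<1$, couple sequences $X\le X'$ with these
pass probabilities, independently in each coordinate. Monotonicity gives
$f(q)\le f(q')$.

Suppose that $f(q)=f(q')=c$. The function
$F_n=\E_q[F\mid\hat y_1,\dots,\hat y_n]$ is nondecreasing on $\{0,1\}^n$. We have
$\E_q[F_n]=c$, and coupling the coordinates after the $n$-th gives
$\E_{q'}[F_n]\le f(q')=c$. Hence $F_n(X)=F_n(X')$ almost surely. With probability
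$(q'-q)^n>0$, the first $n$ entries are all $0$ in $X$ and all $1$ in $X'$. So
$F_n$ is constant, equal to $c$.

Let $F_n^+$ and $F_n^-$ be the probabilities of accepting and of rejecting within
$n$ tests, given the results. They depend only on the first $n$ results, and
$F_n^+\le F\le1-F_n^-$. Taking conditional expectations gives
$F_n^+\le c\le1-F_n^-$ on all of $\{0,1\}^n$. Letting $n\to\infty$, we get
$f(u)=c$ for every $u$ at which the policy stops almost surely. This contradicts
the hypothesis. So $f$ is strictly increasing, which proves both strict
inequalities.

For the second part we use the following fact \cite[Theorem 2.38]{Grimmett}: if
$\mathcal E$ is an increasing event that depends on finitely many coordinates,
then $\PP_{u^\gamma}[\mathcal E]\le\PP_u[\mathcal E]^\gamma$ for $u\in(0,1)$ and
$\gamma\ge1$. Let $\mathcal A$ be the set of accepted sequences. Let
$\mathcal A_n$ consist of those $x$ such that every sequence with the same first
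$n$ entries lies in $\mathcal A$. Each $\mathcal A_n$ is an increasing event, and
$\mathcal A_n\uparrow\mathcal A$ because acceptance occurs after finitely many
tests. Since $\eta_1=\eta_2^\gamma$, the fact gives
$\PP_{\eta_1}[\mathcal A_n]\le\PP_{\eta_2}[\mathcal A_n]^\gamma$. The complement
$\mathcal A_n^c$ is increasing in the failures, so also
$\PP_{1-\eta_1}[\mathcal A_n^c]\le\PP_{1-\eta_2}[\mathcal A_n^c]^\gamma$. Now let
$n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) If a fair policy uses at most $n$ tests, then $f$ is a polynomial of degree at
most $n$. It is not constant, since $\alpha<1-\beta$. Take any $k$ distinct
elements $\eta_i$ of $H$. Then $f(\eta_i)=\alpha$ and $f(1-\eta_i)=1-\beta$ for
all $i$. By Rolle's theorem, $f'$ has at least $k-1$ zeros in $(0,\frac12)$ and at
least $k-1$ in $(\frac12,1)$. Hence $n-1\ge2k-2$.

Conversely, let $H=\{\eta_1,\dots,\eta_k\}$, $\sigma_i=1-2\eta_i$ and $n\ge2k-1$.
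Choose a polynomial $P$ of degree at most $k-1$ with $P(\sigma_i^2)=1/\sigma_i$,
and put $g(q)=(2q-1)P((2q-1)^2)$. Then $g(\eta_i)=-1$ and $g(1-\eta_i)=1$. The
polynomials $\binom nsq^s(1-q)^{n-s}$ span all polynomials of degree at most $n$,
so $g(q)=\E_q[c(S_n)]$ for some real function $c$. Give $n$ tests and accept with
probability $\frac12+\varepsilon c(S_n)$, where $\varepsilon=1/(2\max|c|)$. Both
error rates equal $\frac12-\varepsilon$ in every group.

(b) If $\eta^*<\frac12$, take the lottery policy of Theorem~\ref{thm:lottery},
which is proved independently below. Let $\eta^*=\frac12$, and consider an
$(\alpha,\beta)$-fair policy. Put
\[
t_n=\sup_{\eta\in H}\big(p\,\PP_{1-\eta}[\tau>n]+(1-p)\,\PP_\eta[\tau>n]\big).
\]
If $\tau$ has the same distribution in all groups, or has bounded expectation over
the groups, then $t_n\to0$. Let $f_n(q)$ be the probability of accepting within
$n$ tests. It is a polynomial, and $0\le f(q)-f_n(q)\le\PP_q[\tau>n]$. Thus for
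$\eta\in H$,
\[
1-\alpha-\beta=f(1-\eta)-f(\eta)\le f_n(1-\eta)-f_n(\eta)+t_n/p.
\]
Letting $\eta\to\frac12$ in $H$, and then $n\to\infty$, gives $\alpha+\beta\ge1$.
\end{proof}

\subsection{Proofs from Section \ref{sec:fair}: Majority and Lottery Policies}

For odd $n=2m+1$, let $e_n(q)=\PP_q[S_n>n/2]$. Then $e_n(1-q)=1-e_n(q)$, and
differentiating the binomial tail gives
\begin{equation}\label{eq:majority}
e_n(q)=K_n\int_0^q\big(4u(1-u)\big)^m\,du,\qquad
K_n=\frac{n}{4^m}\binom{2m}{m}\le n,\qquad
\frac{K_{n+2}}{K_n}=\frac{n+2}{n+1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:two}]
By the Neyman--Pearson lemma, among policies with at most $n$ tests, the sum
$\FPR^{\eta^*}+\FNR^{\eta^*}$ is minimized by the majority of $n$ tests with ties
broken by a fair coin. That rule has equal error rates. For even $n\ge2$ it is
equivalent to discarding a random test and taking the majority of the rest. So for
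$\delta<\frac12$, the number $n_0=n_0(\delta)$ is the least odd $n$ with
$e_n(\eta^*)\le\delta$, and it tends to infinity as $\delta\to0$.

Let $H=\{\eta_1,\dots,\eta_k\}$ and $n=n_0+2$. Fix $\theta$ with
$4\eta^*(1-\eta^*)<\theta<1$. By \eqref{eq:majority}, for small $\delta$ and all
$i$,
\[
e_n(\eta_i)\le e_n(\eta^*)\le\frac{n_0+2}{n_0+1}\,4\eta^*(1-\eta^*)\,
e_{n_0}(\eta^*)\le\theta\delta .
\]
Thus $v_i=\delta-e_n(\eta_i)$ lies in $[(1-\theta)\delta,\delta]$.

Let $J$ be the index $j$ for which $\eta_j$ is nearest to $\min(S_n,n-S_n)/n$,
taking the least such index in a tie. The policy takes the majority decision and
reverses it with probability $x_J$. By symmetry, both error rates of group $i$
equal $e_n(\eta_i)+\sum_jM_{ij}x_j$, where
\[
M_{ij}=\PP_{\eta_i}[J=j,\,S_n<n/2]-\PP_{\eta_i}[J=j,\,S_n>n/2].
\]
By the law of large numbers, $M$ tends to the identity matrix $I$. So for small
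$\delta$ it is invertible, and $M^{-1}-I$ has norm at most $1-\theta$ as an
operator on $\ell_\infty$. Put $x=M^{-1}v$. Then $|x_i-v_i|\le(1-\theta)\delta$,
so $x_i\in[0,2\delta]$ is a probability, and every error rate equals $\delta$.
\end{proof}

The next lemma is a bounded version of the Poisson estimator used in exact
simulation \cite{BPRF}. We combine it with the random selection of one term of a
series, a standard device in Bernoulli factories \cite{KO,NP}.

\begin{lemma}\label{lem:sine}
For every $t\ge1$, there are a number $\xi_t\in[0,\frac12]$, a random integer $N$
independent of the results with $\E[N]\le2t^2$, and a function $Y_t\in[-1,1]$ of
$(N,S_N)$, such that $\E_q[Y_t]=e^{-\xi_t}\sin(tq)$ for all $q$.
\end{lemma}

\begin{proof}
Let $z=1+\mathrm i/t$ and $\xi_t=t^2(|z|-1)\in[0,\frac12]$. Let $N$ be Poisson
with mean $t^2|z|\le2t^2$. The variable $z^{S_N}/|z|^N$ has modulus at most $1$,
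and its expectation is
\[
\E\left[\left(\frac{1+\mathrm iq/t}{|z|}\right)^{N}\right]
=\exp\big(t^2+\mathrm itq-t^2|z|\big)=e^{-\xi_t}e^{\mathrm itq}.
\]
Take $Y_t$ to be its imaginary part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lottery}]
Write $D^*=\KL{1/2}{\eta^*}=-\frac12\log(4\eta^*(1-\eta^*))$. Let $n=2m+1$ be the
least odd integer that is at least $(L+6\log L)/D^*$. For small $\delta$ we have
$n\ge9$ and $r:=\eta^*+1/n<\frac12$. Fix a smooth function $\psi$ that equals $1$
on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $q\in[0,1]$ put
\[
g(q)=2e_n(q)\,\psi\big(n(q-\eta^*)\big),\qquad h(q)=g(1-q)-g(q).
\]
Then
\begin{equation}\label{eq:sign}
2e_n(q)-1+h(q)=
\begin{cases}-1&\text{if }q\le\eta^*,\\ +1&\text{if }q\ge1-\eta^*.\end{cases}
\end{equation}
The function $g$ vanishes on $[r,1]$ and has a zero of order $m+1\ge5$ at $0$.
Hence $h$ extends to an odd, $1$-periodic, $C^4$ function. With $t_j=2\pi j$ and
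$B=\max|h^{(4)}|$, four integrations by parts give
\[
h(q)=\sum_{j\ge1}c_j\sin(t_jq),\qquad |c_j|\le2B/t_j^4 .
\]
By \eqref{eq:majority}, for $0\le i\le4$ the $i$-th derivative of $e_n$ on $[0,r]$
is $O(n^{i+1}(4r(1-r))^{m-3})$. Also
$4r(1-r)\le4\eta^*(1-\eta^*)(1+\frac1{n\eta^*})$. Leibniz's rule therefore gives
$B=O(n^5e^{-nD^*})=O(\delta/L)$, so $B\le\delta$ for small $\delta$.

Put $w_j=(1-2\delta)e^{\xi_{t_j}}|c_j|\le4B/t_j^4$. Then $\sum_jw_j\le\delta$ and
$\sum_j2t_j^2w_j\le B/3\le\delta$. The policy computes a score $Y\in[-1,1]$ in one
of the following ways, chosen in advance, and accepts with probability $(1+Y)/2$.
\begin{itemize}
\item With probability $1-2\delta$, it gives $n$ tests and lets $Y$ be the sign of
$S_n-n/2$.
\item With probability $w_j$, for each $j\ge1$, it lets
$Y=\operatorname{sign}(c_j)Y_{t_j}$, using Lemma~\ref{lem:sine}.
\item With the remaining probability, it gives no tests and lets $Y=0$.
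\end{itemize}
This is a lottery policy with $\E[\tau]\le(1-2\delta)n+\delta\le n$. Moreover
$\E_q[Y]=(1-2\delta)(2e_n(q)-1+h(q))$, so by \eqref{eq:sign} it is $\delta$-fair
on $(0,\eta^*]$.

For the converse, fix $\eta\in H$ and condition on $\tau=\ell$. The sum of the two
error rates is at least $\sum_s\min(\PP_\eta[S_\ell=s],\PP_{1-\eta}[S_\ell=s])$.
The term $s=\lceil\ell/2\rceil$ alone is at least
\[
\frac{2^\ell}{\ell+1}\,\big(\eta(1-\eta)\big)^{\ell/2}\sqrt\eta
=\frac{\sqrt\eta\;e^{-\ell\KL{1/2}{\eta}}}{\ell+1},
\]
which is convex in $\ell$. We may assume that $t=\E[\tau]\le L/D^*$. Applying
Jensen's inequality and letting $\eta\to\eta^*$ in $H$, we get
$2\delta\ge\sqrt{\eta^*}\,e^{-tD^*}/(t+1)$. Thus
$tD^*\ge L-\log(t+1)-O(1)\ge L-O(\log L)$.
\end{proof}

\subsection{Proofs from Section \ref{sec:fair}: The Barrier Policy}

\begin{proof}[Proof of Lemma \ref{lem:rearrange}]
For finite measures on $\mathbb Z$, write $\mu\preceq\nu$ if they have the same
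total mass and $\mu[s,\infty)\le\nu[s,\infty)$ for all $s$. Put
\[
\tilde\nu_n(s)=\PP_u[R\ge n,S_n=s],\qquad \nu_n(s)=\PP_u[R>n,S_n=s],
\]
and define $\tilde\mu_n$ and $\mu_n$ in the same way from $T$. We choose
$\kappa_0,\kappa_1,\ldots$ in turn so that $\mu_n\preceq\nu_n$.

Initially $\tilde\mu_0=\tilde\nu_0$. Suppose that $\tilde\mu_n\preceq\tilde\nu_n$,
and let $d=\PP_u[R=n]$, which is at most their common mass. Choose $\kappa_n$ so
as to remove exactly mass $d$ from the top of $\tilde\mu_n$, splitting at most one
atom. Since $\nu_n$ also arises from $\tilde\nu_n$ by removing mass $d$, we have
for all $s$
\[
\mu_n[s,\infty)=\max\big(\tilde\mu_n[s,\infty)-d,\,0\big)
\le\max\big(\tilde\nu_n[s,\infty)-d,\,0\big)\le\nu_n[s,\infty).
\]
So $\mu_n\preceq\nu_n$. The measures $\tilde\mu_{n+1}$ and $\tilde\nu_{n+1}$ are
the convolutions of $\mu_n$ and $\nu_n$ with the Bernoulli($u$) distribution, and
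convolution preserves $\preceq$. This completes the induction.

By a change of measure,
\[
\PP_q[T>n]=\sum_s\mu_n(s)\Big(\frac qu\Big)^s\Big(\frac{1-q}{1-u}\Big)^{n-s},
\]
and the same holds for $R$ with $\nu_n$. The factor multiplying $\mu_n(s)$ is
nondecreasing in $s$ if $q\ge u$, and nonincreasing if $q\le u$. Both claims
follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conditional}]
Let $\kappa_m^+$ and $\kappa_m^-$ define $T_+$ and $T_-$. Let $\Pi_s$ be the
distribution of the path $(S_0,\dots,S_n)$ given $T_+\ge n$ and $S_n=s$. All paths
ending at $s$ have the same probability under $\PP_q$. So $\Pi_s$ gives each of
them a probability proportional to $\prod_{m<n}(1-\kappa_m^+(S_m))$, whatever $q$
is. Whether $T_+$ then stops at step $n$ depends only on $s$ and a fresh coin.
Hence $\Pi_s$ is also the distribution of the path given $\{T_+=n,S_n=s\}$, and
given $\{T_+>n,S_n=s\}$, whenever these events have positive probability.

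We claim that for $s'\le s$, the distributions $\Pi_{s'}$ and $\Pi_s$ can be
coupled so that the first path never lies above the second. Let $V_m(x)$ be the
sum of $\prod_{j\le m}(1-\kappa_j^+(S_j))$ over all paths of length $m$ ending at
$x$. Read backwards, a path drawn from $\Pi_s$ is a Markov chain. From $x$ at time
$m+1$, it moves to $x'\in\{x-1,x\}$ at time $m$ with probability proportional to
$V_m(x')$. These transitions do not depend on $s$. Run two such chains from $s'$
and $s$, independently until they meet and together afterwards. Their difference
changes by at most $1$ in each step, so they cannot cross without meeting. This
proves the claim.

Given the path and the coins of $T_+$, the probability of $T_-\le n$ is
$1-\prod_{m\le n}(1-\kappa_m^-(S_m))$, which is nonincreasing in the path. Now let
$s'$ be any value for which $\{T_+>n,S_n=s'\}$ has positive probability. Then
$\kappa_n^+(s')<1$, while $\kappa_n^+(s)>0$. The definition of an upper barrier
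time forces $s'\le s$. By the claim,
\[
\PP[T_-\le n\mid T_+=n,S_n=s]\le\PP_u[T_-\le n\mid T_+>n,S_n=s'].
\]
Averaging over $s'$ bounds the left side by $\PP_u[T_-\le n\mid T_+>n]$, which is
at most $\PP_u[T_-<\infty]/\PP_u[T_+=\infty]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equalize}]
Apply Lemma~\ref{lem:rearrange} to $R_+$ with $u=1-r$ to get an upper barrier time
$T_+$. Apply its mirror image to $R_-$ with $u=r$ to get a lower barrier time
$T_-$. Since $r\le1-r$,
\[
\PP_{1-r}[T_+=\infty]=\PP_{1-r}[R_+=\infty],\qquad
\PP_r[T_+<\infty]\le\PP_r[R_+<\infty],
\]
and symmetrically for $T_-$. So \eqref{eq:condition} holds for $T_+$ and $T_-$.
Lemma~\ref{lem:conditional} with $u=1-r$, and its mirror image with $u=r$, give
\begin{equation}\label{eq:rho}
\begin{aligned}
\rho_+(n,s)&:=\PP[T_-\le n\mid T_+=n,S_n=s]\le\beta,\\
\rho_-(n,s)&:=\PP[T_+\le n\mid T_-=n,S_n=s]\le\alpha.
\end{aligned}
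\end{equation}
Here and below we consider only conditioning events of positive probability.

The policy stops at $\tau=\min(T_+,T_-)$ and accepts with probability
\[
A=\begin{cases}
a_+(\tau,S_\tau)&\text{if }T_+<T_-,\\
1-a_-(\tau,S_\tau)&\text{if }T_-<T_+,\\
1/2&\text{if }T_+=T_-.
\end{cases}
\]
We define $a_\pm(n,\cdot)\in[0,1]$ by induction on $n$. Suppose that they are
defined at all times before $n$. On $\{T_+=n,\,T_-\le n\}$, either $\tau<n$ or
there is a tie, so $A$ is already defined there. The same is true on
$\{T_-=n,\,T_+\le n\}$. We may therefore put
\begin{align*}
w_+(n,s)&=\E\big[A\,\mathbf 1\{T_-\le n\}\mid T_+=n,S_n=s\big],\\
w_-(n,s)&=\E\big[(1-A)\,\mathbf 1\{T_+\le n\}\mid T_-=n,S_n=s\big].
\end{align*}
Given either conditioning event, the distribution of the path is free of $q$ by
Lemma~\ref{lem:conditional}, and the coins of the other barrier remain independent
and uniform. So $\rho_\pm$ and $w_\pm$ do not depend on $q$. Omitting the argument
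$(n,s)$, set
\[
a_+=\frac{1-\beta-w_+}{1-\rho_+},\qquad a_-=\frac{1-\alpha-w_-}{1-\rho_-}.
\]
By the induction hypothesis and \eqref{eq:rho}, we have
$0\le w_+\le\rho_+\le\beta\le\frac12$. Hence $0\le1-\beta-w_+\le1-\rho_+$, and
$a_+\in[0,1]$. Likewise $a_-\in[0,1]$. This completes the definition.

By construction, for every $q\in(0,1)$,
\[
\E_q[A\mid T_+=n,S_n=s]=(1-\rho_+)a_++w_+=1-\beta .
\]
Let $q\ge1-r$ and suppose that $R_+$ is almost surely finite. By
Lemma~\ref{lem:rearrange}, so is $T_+$, and
$\E_q[\tau]\le\E_q[T_+]\le\E_q[R_+]$. Averaging the last display over $(n,s)$
gives $f(q)=1-\beta$. This proves (a). Part (b) follows in the same way from
$\E_q[1-A\mid T_-=n,S_n=s]=1-\alpha$.
\end{proof}

For Theorem~\ref{thm:optimal} we need a standard estimate for mixture stopping
rules \cite{Robbins}, which we prove for completeness.

\begin{lemma}\label{lem:mixture}
For $u\in(0,1)$ and $x>0$, there is a stopping time $N(u,x)$ such that
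$\PP_u[N(u,x)<\infty]\le e^{-x}$ and, for every $q\in(0,1)$ other than $u$,
\[
\E_q[N(u,x)]\le\frac{w+\log(2w)}{\KL qu},\quad\text{where }
w=x+\log\frac1{\min(u,1-u)}+\max\Big(0,\log\frac1{\KL qu}\Big).
\]
\end{lemma}

\begin{proof}
Let $N=N(u,x)$ be the first $n$ with $W_n\ge e^x$, where
\[
W_n=\frac{\int_0^1\theta^{S_n}(1-\theta)^{n-S_n}\,d\theta}
{u^{S_n}(1-u)^{n-S_n}} .
\]
Under $\PP_u$ this is a nonnegative martingale with $W_0=1$, so the maximal
inequality gives the first claim. The integral equals $1/((n+1)\binom n{S_n})$,
which is at least $q^{S_n}(1-q)^{n-S_n}/(n+1)$. Thus
$\log W_n\ge Z_n-\log(n+1)$, where $Z_n$ is the log-likelihood ratio of $q$ to
$u$. Under $\PP_q$, the increments of $Z_n$ have mean $D=\KL qu$ and are at most
$c=\log(1/\min(u,1-u))$.

For $m\ge1$ let $N'=\min(N,m)\ge1$. Since $W_{N'-1}<e^x$, we have
$Z_{N'}\le x+c+\log N'$. By Wald's identity and Jensen's inequality,
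$y=D\,\E_q[N']$ satisfies $y\le x+c+\log(y/D)\le w+\log y$. As $\log y\le y/2$,
this gives first $y\le2w$ and then $y\le w+\log(2w)$. Let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
For the upper bound we apply Theorem~\ref{thm:equalize} with
$\alpha=\beta=\delta$. We let $R_-$ be the mirror image of $R_+$, so it suffices
to check the following condition and to bound $\E_q[R_+]$ for $q=1-\eta$:
\begin{equation}\label{eq:symmetric}
\PP_r[R_+<\infty]\le\delta\,\PP_{1-r}[R_+=\infty],\qquad
\PP_{1-r}[R_+=\infty]>0.
\end{equation}

If $\eta^*=\frac12$, take $r=\frac12$ and $R_+=N(\frac12,\log(2/\delta))$. Then
$\PP_{1/2}[R_+<\infty]\le\delta/2\le\frac12$, so \eqref{eq:symmetric} holds.
Lemma~\ref{lem:mixture} gives the required bound on $\E_q[R_+]$.

If $\eta^*<\frac12$, take $r=\eta^*+1/L$, which is below $\frac12$ for small
$\delta$. Put
\[
N_1=N\big(r,\log(2L^3/\delta)\big),\qquad N_2=N(1-r,\log2).
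\]
Using an initial coin, let $R_+=\max(N_1,N_2)$ with probability $L^{-3}$, and let
$R_+=N_1$ otherwise. Then $\PP_r[R_+<\infty]\le\delta/(2L^3)$ and
$\PP_{1-r}[R_+=\infty]\ge1/(2L^3)$, so \eqref{eq:symmetric} holds.

Let $q=1-\eta\ge1-\eta^*$. Since $q-(1-r)\ge1/L$, Pinsker's inequality gives
$\KL q{1-r}\ge2/L^2$. Hence $\E_q[N_2]=O(L^2\log L)$ by Lemma~\ref{lem:mixture}.
Also
\[
\KL qr\ge\KL q{\eta^*}-\log\frac r{\eta^*}\ge\KL q{\eta^*}-\frac1{\eta^*L},
\qquad \KL q{\eta^*}\ge\KL{1-\eta^*}{\eta^*}>0.
\]
So Lemma~\ref{lem:mixture} gives $\E_q[N_1]\le L/\KL q{\eta^*}+O(\log L)$. The
constants depend only on $\eta^*$. The upper bound now follows from
$\E_q[R_+]\le\E_q[N_1]+L^{-3}\E_q[N_2]$.

For the lower bound we use Wald's inequality \cite{Wald}: a policy that stops
almost surely under $\PP_q$ and $\PP_{q'}$ satisfies
$\E_q[\tau]\,\KL q{q'}\ge\KL{f(q)}{f(q')}$. For $\eta'\in H$, take $(q,q')$ to be
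$(1-\eta,\eta')$ or $(\eta,1-\eta')$. In both cases
$\KL q{q'}=\KL{1-\eta}{\eta'}$. For $\delta<\frac12$, accuracy gives
$\KL{f(q)}{f(q')}\ge\KL{1-\delta}{\delta}=(1-2\delta)\log\frac{1-\delta}\delta$.
Let $\eta'\to\eta^*$ in $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convert}]
Call the given policy $\pi$. The probability that it accepts within $n$ tests is a
polynomial in $q$, and is at most $\alpha$ on $H$. As $\sup H=\frac12$, it is at
most $\alpha$ at $q=\frac12$. Letting $n\to\infty$, we see that under $\PP_{1/2}$
the policy accepts with probability at most $\alpha$. In the same way, it rejects
with probability at most $\beta$. Otherwise it runs forever.

Run $\pi$ repeatedly on the same candidate, starting again with fresh tests and
coins whenever a run ends. Under $\PP_{1/2}$, the probability that some run
accepts is at most
\[
a:=\sum_{j\ge0}\beta^j\alpha=\frac\alpha{1-\beta}\le\frac13,
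\]
and the probability that two runs accept is at most $a^2$. Let
$\lambda=2\beta/(1-a)\le3\beta<1$. Using an initial coin, let $R_+$ be the total
number of tests up to the first acceptance with probability $1-\lambda$, and up to
the second acceptance with probability $\lambda$. Then
\[
\PP_{1/2}[R_+<\infty]\le(1-\lambda)a+\lambda a^2=a(1-2\beta)\le\alpha(1-\beta).
\]
For $q=1-\eta$ with $\eta\in H$, each run ends almost surely and accepts with
probability at least $1-\beta$. So $R_+$ is almost surely finite, and by Wald's
identity,
\[
\E_q[R_+]\le\frac{1+\lambda}{1-\beta}\,\E_q[\tau]
\le\frac{1+3\beta}{1-\beta}\,\E_q[\tau]\le(1+6\beta)\,\E_q[\tau].
\]
Define $R_-$ in the same way from rejections, exchanging $\alpha$ and $\beta$.
Then $\PP_{1/2}[R_-<\infty]\le\beta(1-\alpha)$. For $\eta\in H$, the time $R_-$ is
almost surely finite under $\PP_\eta$, and
$\E_\eta[R_-]\le(1+6\alpha)\E_\eta[\tau]$.

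In particular $\PP_{1/2}[R_-=\infty]\ge1-\beta$ and
$\PP_{1/2}[R_+=\infty]\ge1-\alpha$. Thus \eqref{eq:condition} holds with
$r=\frac12$, and Theorem~\ref{thm:equalize} gives the required policy.
\end{proof}

\end{document}
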